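# On the optimal randomization of p-values under composite null hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a one-sided composite null hypothesis, the usual $p$-value is calibrated at the least favorable configuration (LFC) and is conservative elsewhere in the null. Randomization brings it closer to the uniform distribution, but enlarges the small $p$-values. We determine this trade-off, including the leading constant, for the $t$-test, the $F$-test and the correlation test with a fixed number $\nu$ of degrees of freedom. An explicit randomized $p$-value is valid and uniform up to a relative error $\varepsilon$ under the whole null hypothesis, and it enlarges small $p$-values by a factor of order $\log^\nu(1/\varepsilon)$ only. At small levels it is asymptotically uniformly most powerful among all such $p$-values. The previously proposed randomizations need a power of $1/\varepsilon$. For $t$-tests with non-centralities of at least $\delta$ under the alternatives, we also find the smallest bias that the Schweder–Spjøtvoll estimator can have with any valid $p$-values. It is $\exp\{-(\sqrt3+o(1))(\pi z_\nu\delta/2)^{2/3}\}$, where $z_\nu$ is the first positive zero of the Bessel function $J_{\nu/2-1}$.

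## 1 Introduction

Many methods of multiple testing are designed for $p$-values that are $\mathrm{Uni}[0,1]$-distributed under their null hypotheses. An LFC-based $p$-value $p^{LFC}$ for a one-sided hypothesis has this property only on the boundary of the null. In the interior it is stochastically larger.

A prominent example of such a method is the estimator
$$\hat\pi_0(\lambda)=\frac1{m(1-\lambda)}\sum_{j=1}^m\mathbf 1\{p_j>\lambda\},\qquad \lambda\in(0,1),\tag{1}$$
of the proportion $\pi_0$ of true null hypotheses among $m$ hypotheses (Schweder and Spjøtvoll 1982). It underlies adaptive control of the false discovery rate (Storey et al. 2004). With conservative $p$-values, its bias persists however strong the true effects are.

Building on Dickhaus (2013), Hoang and Dickhaus (2022) therefore replace $p^{LFC}$ by
$$p^{rand}=U\,\mathbf 1\{p^{LFC}\ge c\}+c^{-1}p^{LFC}\,\mathbf 1\{p^{LFC}<c\},\tag{2}$$
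where $U$ is an independent $\mathrm{Uni}[0,1]$ variable. They prove validity whenever $p^{LFC}$ has a convex distribution function (cdf), and they minimize the bias of (1) over $c$. A small $c$ gives nearly uniform null $p$-values, but multiplies the small $p$-values by $1/c$.

The same rescaling occurs in the conditioning and discarding methods of Zhao et al. (2019), Tian and Ramdas (2019) and Ellis et al. (2020). Seo et al. (2026) obtain asymptotically uniform $p$-values in an empirical Bayes model. Gao and Roquain (2026) optimize estimators of type (1) for given $p$-values, while Chen (2019) and Brennan et al. (2020) estimate $\pi_0$ under composite nulls without $p$-values. Zhang et al. (2024) characterize, for convex polytopes of distributions, when an exactly uniform $p$-value with non-trivial power exists.

In the models considered here, power functions are analytic in the parameter, so exactly uniform $p$-values have no power. Two questions remain. How much power must be given up for a prescribed degree of uniformity? And how small can the bias of (1) be, if one optimizes over all valid $p$-values instead of the constant $c$?

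We answer both questions with sharp constants. For the $t$-test, uniformity up to a relative error $\varepsilon$ costs asymptotically the factor
$$A_\varepsilon=\frac2{\nu!}\left(\frac{\sqrt2\,\log(1/\varepsilon)}{3^{3/4}\,\pi}\right)^{\nu}\tag{3}$$
on the small $p$-values (Theorems 1 and 2). With (2), the factor is at least of order $\varepsilon^{-\nu/(\nu+2)}$. The optimal bias of (1) is exponentially small in $\delta^{2/3}$ (Theorem 3), whereas with (2) it is at least of order $\delta^{-\nu-2}$. Our lower bound on the bias also covers $p$-values that are tuned on all $m$ test statistics.

The main step is a conformal change of the test statistic. In the new coordinate, a test has an almost constant rejection probability on the null essentially if and only if it contains no low frequencies apart from a constant. The analytic tools are classical. Conformal maps to a strip are the basis of sinc quadrature (Stenger 1993). Identity (11) below belongs to the theory of homogeneous spaces of entire functions (de Branges 1968; Holt and Vaaler 1996). The test functions in our lower bounds go back to Siegel (1935), Logan (1983) and Yudin (1997).

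Section 2 describes the models. Section 3 introduces the new $p$-values and proves their optimality, and Section 4 treats the estimation of $\pi_0$. Section 5 discusses the scope of the results. The longer proofs are in the appendix.

## 2 Model Setup

For $j=1,\dots,m$, let $Y_j\in(-1,1)$ be a test statistic whose distribution depends only on a real derived parameter $\theta_j$. The family of distributions is the same for all $j$. We test $\theta_j\le0$ against $\theta_j>0$, rejecting for large $Y_j$, and the LFC is $\theta_j=0$.

When a single hypothesis is considered, we drop the index. We write $H$ for the set of parameter values $\theta\le 0$, and $\ell_\theta$ for the density of $Y$ under $\theta$ with respect to its distribution under $0$. A $p$-value is a $[0,1]$-valued function of $Y$ and of auxiliary random variables that are independent of the data. The letter $C$ denotes positive constants that may change from line to line.

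**Definition 1.** A $p$-value $p$ is *$\varepsilon$-uniform* if
$$(1-\varepsilon)t\le\mathbb P_\theta(p\le t)\le t\qquad\text{for all }t\in[0,1],\ \theta\in H.$$

The upper inequality is validity. We measure the error relative to $t$ because multiple tests operate at very small levels.

Let $V\in(0,\infty)$ be a continuous, strictly decreasing transform of $Y$, and let $\nu\ge1$ be an integer. Let $\mathcal F$ be the set of real, even Schwartz functions whose Fourier transform $\hat f(\xi)=\int e^{i\xi x}f(x)dx$ has compact support in $(-2,2)$. We make the following assumptions.

**(A1)** Under each $\theta\in H$, $V$ has a density $v^{\nu-1}g_\theta(v)$. The function $g_\theta$ is even and holomorphic in the strip $\mathcal S=\{|\mathrm{Im}\,v|<\pi/2\}$, and it decays exponentially in every narrower strip. Moreover, $g_0>0$ on $\mathbb R$.

**(A2)** For every $b\in(0,\pi/2)$, $\ \sup_{\theta\in H}\int_{\mathbb R}|g_\theta(x+ib)|(1+|x|)^{\nu-1}dx<\infty$.

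**(A3)** There is a bounded continuous function $M\ge0$ with $M(0)=1$ and the following property. For every $f\in\mathcal F$ there are $C,\beta>0$ and signed measures $\Lambda_K$ on $H$, $K\ge1$, with total variation $\|\Lambda_K\|\le Ce^{(\pi-\beta)K}$ and
$$\sup_{v>0}\Big|M(v)f(Kv)-\int\frac{g_\theta(v)}{g_0(v)}\,\Lambda_K(d\theta)\Big|\le Ce^{-\beta K}.$$

By (A1) and (A2), the null densities are close to band-limited functions. Assumption (A3) is the converse. In all examples, $V$ is defined by $\operatorname{sech}V=W(Y)$ for a suitable function $W$.

**Example 1 (Comparison of means).** Let $T$ be a $t$-statistic with $\nu$ degrees of freedom and non-centrality $\theta$. In the two-sample model of Hoang and Dickhaus (2022), $\nu=n_1+n_2-2$. Then $Y=T/\sqrt{\nu+T^2}$ is the cosine of the angle between $e_1$ and an $N(\theta e_1,I_d)$ vector, where $d=\nu+1$. With $R\sim\chi_d$, we have
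$$\ell_\theta(y)=e^{-\theta^2/2}\,\mathbb E\,e^{\theta Ry},\qquad\text{and we take}\quad W(y)=\frac2{\sqrt3}\cos\Big(\frac23\arccos\frac y{\sqrt2}\Big).\tag{4}$$
Writing $Y=\cos\omega$, we get $V\sim\kappa\omega$ as $\omega\to0$, where $\kappa^2=W'(1)=2/(3\sqrt3)$.

**Example 2 (Comparison of variances).** Let $S_1\sim\sigma_1^2\chi^2_{\nu_1}$ and $S_2\sim\sigma_2^2\chi^2_\nu$ be independent. Put $Y=(S_1-S_2)/(S_1+S_2)$, $\theta=(\sigma_1^2-\sigma_2^2)/(\sigma_1^2+\sigma_2^2)$ and $d=(\nu_1+\nu)/2$. Then
$$\ell_\theta(y)=(1+\theta)^{\nu/2}(1-\theta)^{\nu_1/2}(1-\theta y)^{-d},$$
and we take $W(y)=\sqrt{(1+y)/2}$.

**Example 3 (Correlation).** Let $Y$ be the empirical correlation of $\nu+2$ independent bivariate normal pairs with correlation $\theta$. Put $d=\nu+1$, and let $R,\tilde R$ be independent $\chi_d$ variables. Then (Fisher 1915)
$$\ell_\theta(y)=(1-\theta^2)^{d/2}\,\mathbb E\,e^{\theta R\tilde Ry}=C(1-\theta^2)^{d/2}\int_0^\infty(\cosh x-\theta y)^{-d}dx,$$
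and we take $W$ as in Example 2.

**Proposition 1.** *Examples 1–3 fulfill (A1)–(A3).*

The proof is in the appendix. In all three examples, $\ell_\theta$ is increasing for $\theta>0$, so that $p^{LFC}$ has a concave cdf under every alternative.

Finally, we put
$$\gamma_\nu=\frac{2^{-\nu}}{\Gamma(\nu/2+1)^{2}},\qquad A(K)=\frac{\nu\gamma_\nu K^\nu}{g_0(0)},\qquad K_\varepsilon=\frac{\log(1/\varepsilon)}\pi,\qquad A_\varepsilon=A(K_\varepsilon).$$
Since $p^{LFC}=\int_0^Vv^{\nu-1}g_0(v)dv$, we have
$$A(K)\,p^{LFC}\sim\gamma_\nu(KV)^\nu\quad\text{as }V\to0,\text{ uniformly in }K.\tag{5}$$
In Example 1, $g_0(0)=\kappa^{-\nu}/\mathrm B(1/2,\nu/2)$, and the duplication formula gives (3). In Example 2, $g_0(0)=2/\mathrm B(\nu_1/2,\nu/2)$. In Example 3, $A_\varepsilon=(2/\nu!)\{\log(1/\varepsilon)/(2\pi)\}^\nu$.

## 3 The randomized p-values

### 3.1 General properties

Let $a=\nu/2-1$, and let $z_\nu$ be the first positive zero of $J_a$. For $z>0$, and by continuity for $z=0$, define
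$$\alpha(z)=\arctan\Big|\frac{J_{a+1}(z)}{J_a(z)}\Big|\in[0,\pi/2],\qquad N(z)=z\{J_a(z)^2+J_{a+1}(z)^2\}.$$
The angle $\alpha$ increases from $0$ to $\pi/2$ on $[0,z_\nu]$ and then oscillates between these values. Let $\zeta(z)$ be the point of $[0,z_\nu]$ with $\alpha(\zeta(z))=\alpha(z)$. Thus $\zeta$ folds the half-line onto $[0,z_\nu]$. On that interval we put $G(z)=\int_0^zN(x)\alpha'(x)dx$.

The function $N$ is positive on $(0,\infty)$ and tends to $2/\pi$. It is constant if $\nu=1$, and $N(0)=0$ otherwise. Hence we can fix $z_*\in(0,z_\nu)$ with
$$\max_{z\le z_*}N(z)\le\inf_{z\ge z_\nu}N(z)\qquad\text{and}\qquad t_*:=G(z_*)<1.$$

**Definition 2.** Let $U,U'$ be independent $\mathrm{Uni}[0,1]$ variables, independent of the data. For $K\ge1$ and $Z=KV$, the *folded $p$-value* is
$$p^{fold}_K=\begin{cases}G(\zeta(Z)),&\text{if }\zeta(Z)\le z_*\text{ and }U\le N(\zeta(Z))/N(Z),\\ t_*+(1-t_*)U',&\text{otherwise.}\end{cases}$$

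Like (2), this is either a rescaled $p$-value or an auxiliary uniform variable. The difference is that some large values of $V$ are folded onto small ones. They supply the small $p$-values that are missing in the interior of the null.

**Lemma 1.** *We have $G(z)\le\gamma_\nu z^\nu$ on $[0,z_\nu]$. Under (A1) and (A2), for each $b\in(0,\pi/2)$ there is a $C_b$ such that*
$$\Big|\mathbb E_\theta\frac{h(\alpha(KV))}{N(KV)}-\int_0^{\pi/2}h\Big|\le C_b\,e^{-2bK}\int_0^{\pi/2}|h|\tag{6}$$
*for all $\theta\in H$, $K\ge1$ and bounded measurable $h$.*

The proof is in the appendix.

**Theorem 1.** *Assume (A1) and (A2), and put $t_\nu=\gamma_\nu(z_*/2)^\nu$. For every $\eta>0$ and all sufficiently small $\varepsilon$, there is a $K$ such that $p^\star=\min\{1,(1+\varepsilon/2)p_K^{fold}\}$ has the following properties.*

1. *Under every $\theta\in H$, it has a density on $[0,1)$ with values in $[1-\varepsilon,1]$. In particular, it is $\varepsilon$-uniform.*
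2. *$p^\star\le(1+\eta)A_\varepsilon\,p^{LFC}$ whenever $A_\varepsilon\,p^{LFC}\le t_\nu$.*

*Proof.* Choose $\rho\in(1,2)$ with $\rho^\nu<1+\eta$, and $b<\pi/2$ with $2b\rho>\pi$. Let $K=\rho K_\varepsilon$, so that $e^{-2bK}=o(\varepsilon)$.

For a Borel set $B\subset[0,t_*]$, define $h$ by $h(\alpha(z))=N(z)\mathbf 1\{G(z)\in B\}$ for $z\le z_\nu$. Then $\int h$ is the Lebesgue measure of $B$. By the choice of $z_*$, we have $N(\zeta(Z))/N(Z)\le1$ whenever $\zeta(Z)\le z_*$. Therefore
$$\mathbb P_\theta(p_K^{fold}\in B)=\mathbb E_\theta[h(\alpha(Z))/N(Z)].$$
By (6), the density of $p_K^{fold}$ is $1+o(\varepsilon)$ on $[0,t_*]$, uniformly in $\theta\in H$. On $(t_*,1]$ it is constant, and hence also $1+o(\varepsilon)$. As soon as the deviation is at most $\varepsilon/2$, assertion 1 follows.

If $A_\varepsilon p^{LFC}\le t_\nu$ and $\varepsilon$ is small, then (5) gives $Z\le z_*$. Hence
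$$p_K^{fold}=G(Z)\le\gamma_\nu Z^\nu=(1+o(1))\rho^\nu A_\varepsilon p^{LFC},$$
which proves assertion 2. ∎

**Corollary 1.** *Let $Y_1,\dots,Y_m$ be independent, and compute $p_1^\star,\dots,p_m^\star$ with independent auxiliary variables. Suppose that a multiple test controls the family-wise error rate, or the false discovery rate, at level $q$ for all independent $p$-values that are exactly uniform under the nulls. Applied to $p_1^\star,\dots,p_m^\star$, it controls that rate at level $q+m\varepsilon$.*

*Proof.* By assertion 1, each null $p_j^\star$ can be coupled with a uniform variable such that the two differ with probability at most $\varepsilon$. ∎

The multiple test need not be monotone in the $p$-values. With $\varepsilon=m^{-2}$, Theorem 1 gives $p_j^\star\le C(\log m)^\nu p_j^{LFC}$ for all data. Composite null hypotheses are thus reduced to simple ones at a polylogarithmic cost.

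### 3.2 A comparison with all other p-values

The factor $A_\varepsilon$ cannot be improved.

**Theorem 2.** *Assume (A1) and (A3). For every $\eta>0$ there are $C_\eta,\varepsilon_\eta>0$ such that every $\varepsilon$-uniform $p$-value $p$ with $\varepsilon\le\varepsilon_\eta$ satisfies*
$$\mathbb Q(p\le t)\le(1+\eta)\,\mathbb Q(A_\varepsilon\,p^{LFC}\le t)+C_\eta t\tag{7}$$
*for all $t\in(0,1)$ and all distributions $\mathbb Q$ of $Y$ under which $p^{LFC}$ has a concave cdf. In particular, if $p\le A\,p^{LFC}$ for all sufficiently small values of $p^{LFC}$, then $A\ge A_\varepsilon/(1+\eta)$.*

The proof is in the appendix.

**Corollary 2.** *In Examples 1–3, let $\eta>0$ and let $\varepsilon$ be sufficiently small. For every $\varepsilon$-uniform $p$, every $t\le t_\nu$ and every $\theta>0$,*
$$\mathbb P_\theta(p\le t)\le(1+\eta)^2\,\mathbb P_\theta(p^\star\le t)+C_\eta t .$$

*Proof.* Theorem 1 and the concavity of the cdf of $p^{LFC}$ give $\mathbb P_\theta(A_\varepsilon p^{LFC}\le t)\le(1+\eta)\mathbb P_\theta(p^\star\le t)$. Insert this in (7). ∎

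Hence $p^\star$ is asymptotically uniformly most powerful among $\varepsilon$-uniform $p$-values as $\varepsilon$ and $t$ tend to zero, at arbitrary relative speeds, and then $\eta\to0$.

Call a $p$-value *convexly valid* if it is valid under every distribution of $Y$ for which $p^{LFC}$ has a convex cdf. The $p$-values (2) are convexly valid, also if $c$ is drawn at random independently of the data (Hoang and Dickhaus 2022). No such $p$-value achieves a logarithmic cost.

**Proposition 2.** *In Examples 1–3, let $p$ be convexly valid and $\varepsilon$-uniform. If $A\ge1$ and $p\le A\,p^{LFC}$ for all sufficiently small values of $p^{LFC}$, then $A\ge C^{-1}\varepsilon^{-\nu/(\nu+2)}$.*

*Proof.* Let $f_\theta$ denote the density of $p^{LFC}$, and fix $\theta=-1/2$. Then $f_\theta$ is continuous and strictly increasing. Since $\ell_\theta'(1)<0$ and $1-Y\sim C(p^{LFC})^{2/\nu}$ as $Y\to1$,
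$$f_\theta(2u)-f_\theta(u)\ge C^{-1}u^{2/\nu},\qquad 0<u\le1/4.\tag{8}$$
For a small $t\le1/4$, put $\psi(u)=\mathbb P(p\le t\mid p^{LFC}=u)/t$ and $\Psi(u)=\int_u^1(1-\psi)$. Validity under $p^{LFC}\sim\mathrm{Uni}[u,1]$ gives $\Psi\ge0$. Since $\psi=1/t$ on $(0,t/A]$, we have $\Psi(u)\ge1/A-u$ for $u\ge t/A$. Integration by parts and (8) yield
$$\varepsilon\ge\int_0^1(1-\psi)f_\theta\ge\int_0^1\Psi\,df_\theta\ge\frac1{2A}\Big\{f_\theta\Big(\frac1{2A}\Big)-f_\theta\Big(\frac1{4A}\Big)\Big\}\ge C^{-1}A^{-1-2/\nu}.\qquad∎$$

## 4 Estimation of the proportion of true null hypotheses

We now consider $m$ independent $t$-tests as in Example 1. In this section, each $p_j$ may depend on all of $Y_1,\dots,Y_m$ and on auxiliary variables. Validity means that $\mathbb P(p_j\le t)\le t$ for all $t$ whenever $\theta_j\le0$. The bias of (1) is then non-negative.

The *maximal bias* is the supremum of the bias over all parameter vectors with $\theta_j\notin(0,\delta)$ for all $j$. Let $B_m(\delta)$ be its infimum over all $\lambda\in(0,1)$ and all valid $p_1,\dots,p_m$.

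**Theorem 3.** *As $\delta\to\infty$, uniformly in $m$,*
$$\log B_m(\delta)\sim-\sqrt3\,\Big(\frac{\pi z_\nu\delta}2\Big)^{2/3}.$$
*The upper bound is attained by $p$-values $p_j$ that depend on the data only through $Y_j$, so it also holds under arbitrary dependence. If instead each $p_j$ is convexly valid in the sense of Section 3.2, the maximal bias is at least $C^{-1}\delta^{-\nu-2}$ for all $\lambda$ and all large $\delta$.*

The proof, which contains the construction, is in the appendix. The theorem shows in particular that no valid $p$-values make (1) uniformly asymptotically unbiased as $m\to\infty$ with $\delta$ fixed. It also locates the effect size from which the bias becomes negligible.

**Corollary 3.** *Let $\eta\in(0,1)$ and*
$$\delta_m=\frac2{\pi z_\nu}\Big(\frac{\log m}{2\sqrt3}\Big)^{3/2}.$$
*If $\delta\ge(1+\eta)\delta_m$, there are $\lambda$ and valid $p$-values for which the maximal mean squared error of (1) is $O(1/m)$. If $\delta\le(1-\eta)\delta_m$, there are none. Convexly valid $p$-values require $\delta\ge C^{-1}m^{1/(2\nu+4)}$.*

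*Proof.* At $\delta=\delta_m$, the right-hand side in Theorem 3 equals $-\frac12\log m$. In the construction for the upper bound, $1-\lambda$ stays bounded away from zero once the parameter $z<z_\nu$ of that construction is fixed. So the variance is $O(1/m)$. The negative assertions follow by bounding the mean squared error below by the squared bias. ∎

## 5 Discussion

For three classical tests with unknown variances, we have determined how much power a nearly uniform $p$-value must lose at small levels. The loss is logarithmic in the accuracy. Attaining it requires the analytic form of the null densities, since convexity of their cdfs only permits a polynomial trade-off. For $t$-tests, the same analysis gives the best possible bias exponent of the Schweder–Spjøtvoll estimator.

The results are asymptotic with $\nu$ fixed, which corresponds to many hypotheses and few observations per hypothesis. We have not made the constant $C_b$ in (6) explicit, and (3) should not be used as a numerical approximation for moderate $\varepsilon$. Because of the term $C_\eta t$, Theorem 2 does not identify the optimal power at a fixed level. The lower bounds concern $p$-values computed from the statistics $Y_j$, and a non-random $\lambda$. Finally, $p^\star$ is not monotone in the test statistic. As with (2), a small value can arise from data that do not speak against the null.

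## Appendix

### Proof of Lemma 1

*Step 1: Bessel functions.* Define the entire functions
$$\mathsf c(z)=\Gamma(\nu/2)(2/z)^aJ_a(z),\qquad\mathsf s(z)=\Gamma(\nu/2)(2/z)^aJ_{a+1}(z),\qquad E=\mathsf c-i\mathsf s,\qquad E^*=\mathsf c+i\mathsf s .$$
We use the following standard facts (Watson 1944).

- $\mathsf c(z)=\mathbb E\,e^{iz\xi}$, where $\xi$ is the first coordinate of a uniform point on the unit sphere of $\mathbb R^\nu$.
- $\mathsf c'=-\mathsf s$ and $\mathsf s'=\mathsf c-(\nu-1)\mathsf s/z$.
- The zeros $\pm x_k$ of $\mathsf c$ are real and simple, and $\mathsf s/\mathsf c=\sum_k2z/(x_k^2-z^2)$.

By the third fact, $\mathsf s/\mathsf c$ has positive imaginary part in the upper half-plane. So in the closed upper half-plane, $E$ has no zeros and $|E^*/E|\le1$. Hankel's asymptotic expansions and $E(-\bar z)=\overline{E(z)}$ then give
$$|E(z)|^{-2}\le C(1+|z|)^{\nu-1}e^{-2\,\mathrm{Im}\,z},\qquad\mathrm{Im}\,z\ge0.\tag{9}$$

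On $\mathbb R$, write $E=|E|e^{-i\varphi}$ with $\varphi$ continuous and $\varphi(0)=0$. Then $\alpha$ is the distance of $\varphi$ from $\pi\mathbb Z$, and for $z>0$,
$$N(z)=\nu^2\gamma_\nu z^{\nu-1}|E(z)|^2,\qquad|E|^2\varphi'=\mathsf c\mathsf s'+\mathsf s^2=|E|^2-(\nu-1)\mathsf c\mathsf s/z.\tag{10}$$
The derivative $\varphi'$ is continuous. It is positive, by the partial fraction expansion off the zeros of $\mathsf c$ and by (10) at these zeros. It tends to one at infinity. Hence it is bounded and bounded away from zero.

With an independent copy $\xi'$ of $\xi$,
$$\mathsf c\mathsf s'+\mathsf s^2=\tfrac12\mathbb E[(\xi-\xi')^2e^{iz(\xi+\xi')}]\le\mathbb E\,\xi^2=1/\nu.$$
Thus $G'=N\varphi'\le\nu\gamma_\nu z^{\nu-1}$, which proves the first assertion.

*Step 2: An exact identity.* We claim that, for $f\in\mathcal F$ and bounded measurable $h$,
$$\int_0^\infty\frac{h(\alpha(z))}{N(z)}f(z)z^{\nu-1}dz=\int_0^{\pi/2}h\cdot\int_0^\infty f(z)z^{\nu-1}dz.\tag{11}$$
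The function $f$ is entire, and $|f(z)|\le C_r(1+|z|)^{-r}e^{2|\mathrm{Im}\,z|}$ for every $r$. By (9) and Cauchy's theorem, for $k\ge1$,
$$0=\int_{\mathbb R}f\,(E^*/E)^{k-1}E^{-2}=\int_{\mathbb R}f\,e^{2ik\varphi}|E|^{-2}=2\int_0^\infty f\cos(2k\alpha)|E|^{-2}.$$
So the image under $\alpha$ of the finite signed measure $f(z)z^{\nu-1}dz/N(z)$ annihilates all functions $\cos(2k\,\cdot)$, $k\geq1$. It is therefore a multiple of Lebesgue measure on $[0,\pi/2]$.

To find its total mass, consider
$$Q(z)=z^{\nu-1}\frac{H^{(1)}_a(z)-iH^{(1)}_{a+1}(z)}{J_a(z)-iJ_{a+1}(z)},$$
where $H^{(1)}$ and $H^{(2)}$ denote the Hankel functions. This function is holomorphic in the upper half-plane and bounded near zero. By Hankel's expansions, $|Q|$ obeys the bound in (9). Hence $\int_{\mathbb R}fQ=0$.

For $z>0$, the relation $H_a^{(1)}(ze^{i\pi})=-e^{-i\pi a}H_a^{(2)}(z)$ gives $Q(-z)=\overline{Q(z)}$. The Wronskian identity $\mathrm{Im}(J_{a+1}H_a^{(1)}-J_aH_{a+1}^{(1)})=2/(\pi z)$ gives
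$$\mathrm{Re}\,Q(z)=z^{\nu-1}\Big(1-\frac2{\pi N(z)}\Big).$$
Thus (11) holds for $h=1$, and hence in general.

*Step 3: Approximation.* Put $\psi(z)=h(\alpha(z))/N(z)-\int h$. By the bounds on $\varphi'$, the integral of $|h\circ\alpha|$ over any unit interval is at most $C\int|h|$. By (9) and (10), $z^{\nu-1}/N(z)\le C(1+z)^{\nu-1}$. Consequently, for $K\ge1$ and $n\ge0$,
$$\int_n^{n+1}|\psi(Kv)|v^{\nu-1}dv\le C(1+n)^{\nu-1}\int|h|.\tag{12}$$

Fix a real smooth function $\chi$ that vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$. Define $r$ by
$$\hat r(\xi)=\{\chi(\xi-2K)+\chi(-\xi-2K)\}\,\hat g_\theta(\xi).$$
Then $(g_\theta-r)(\cdot/K)\in\mathcal F$, and (11) gives
$$\mathbb E_\theta\psi(KV)=\int_0^\infty\psi(Kv)\,r(v)\,v^{\nu-1}dv.$$
A contour shift shows that $\hat g_\theta(\xi)$ is $e^{-b\xi}$ times the Fourier transform of $g_\theta(\cdot+ib)$. Let $k_b$ be the Schwartz function with transform $\chi(\xi)e^{-b\xi}$. The two parts of $r$ are complex conjugates, and so
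$$|r(v)|\le2e^{-2bK}\int|g_\theta(x+ib)|\,|k_b(v-x)|\,dx.$$
By (12) and the rapid decay of $k_b$,
$$\int_0^\infty|k_b(v-x)||\psi(Kv)|v^{\nu-1}dv\le C(1+|x|)^{\nu-1}\int|h|.$$
Now (A2) yields (6). ∎

### Proof of Proposition 1

*Step 1: The conformal maps.* In Examples 2 and 3, let $\mathcal D=\mathbb C\setminus(-\infty,-1]$. In Example 1, let
$$\mathcal D=\mathbb C\setminus\{z:\ \mathrm{Re}\,z<0,\ \mathrm{Re}(z^2)\ge1\}.$$
In each case, $W$ maps $\mathcal D$ conformally onto the right half-plane, with $W(-1)=0$ and $W(1)=1$. For Example 1, note that $\sqrt2\cos x$ and $\cos(2x/3)$ map the strip $|\mathrm{Re}\,x|<3\pi/4$ onto $\mathcal D$ and onto the right half-plane, respectively. Both identify exactly the points $\pm x$.

Furthermore, $W$ has continuous boundary values (from either side, in the case of the slit). It is Hölder continuous of order $1/2$ on $[-1,2]$, and $|W(z)|\ge C^{-1}|z|^{1/2}$ for large $|z|$.

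The function $\operatorname{sech}$ maps $\mathcal S$ onto the right half-plane and identifies exactly the points $\pm v$. Hence $y(v)=W^{-1}(\operatorname{sech}v)$ is even and holomorphic in $\mathcal S$, and $g_\theta=g_0\cdot(\ell_\theta\circ y)$. For $|\mathrm{Im}\,v|\le b<\pi/2$,
$$|\arg\operatorname{sech}v|\le b,\qquad\operatorname{sech}(\mathrm{Re}\,v)\le|\operatorname{sech}v|\le\frac{\operatorname{sech}(\mathrm{Re}\,v)}{\cos b}.\tag{13}$$
In Steps 2 and 3, $v$ lies in this strip and constants may depend on $b$.

*Step 2: (A1) and (A2) in Example 1.* We have
$$g_0(v)=C\Big(\frac{1-y(v)^2}{v^2}\Big)^{\nu/2-1}\frac{-y'(v)}v .$$
The only zero of $1-y^2$ in $\mathcal S$ is a double zero at the origin. So $g_0$ is even, holomorphic, and positive on $\mathbb R$. The map $W$ is analytic at $-1$ with $W'(-1)>0$, and hence
$$1+y(v)\sim\operatorname{sech}(v)/W'(-1)\qquad\text{as }|\mathrm{Re}\,v|\to\infty.\tag{14}$$
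It follows that $y$ is bounded and that $|g_0(v)|\le C(1+|v|)^{1-\nu}e^{-\nu|\mathrm{Re}\,v|/2}$.

For $s\ge0$, (4) reads
$$\ell_{-s}(y)=Ce^{-s^2/2}\int_0^\infty x^\nu e^{-x^2/2-sxy}dx.$$
If $\mathrm{Re}\,y\ge0$, the integral is bounded. Otherwise, write it as $\int_{\mathbb R}-\int_{-\infty}^0$. The second term is bounded, and the first is $e^{s^2y^2/2}$ times a polynomial of degree $\nu$ in $sy$. For bounded $y$ we therefore get
$$|\ell_{-s}(y)|\le C(1+s)^\nu e^{-s^2q(y)/2},\tag{15}$$
where $q(y)=\min\{1,\mathrm{Re}(1-y^2)\}$ if $\mathrm{Re}\,y<0$, and $q(y)=1$ otherwise.

The function $q$ is continuous and positive on $\mathcal D$. With (13) and (14), this gives $q(y(v))\ge C^{-1}e^{-|\mathrm{Re}\,v|}$. Thus (A1) holds. After the substitution $u=e^{-|x|}$, the integral in (A2) is at most
$$C(1+s)^\nu\int_0^1u^{\nu/2-1}e^{-s^2u/C}du,$$
which is bounded in $s$.

*Step 3: (A1) and (A2) in Examples 2 and 3.* Here $1+y(v)=2\operatorname{sech}^2v$ and
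$$g_0(v)=C\operatorname{sech}^{\nu_1}(v)\,(\tanh(v)/v)^{\nu-1},$$
with $\nu_1=\nu$ in Example 3. For $\theta\le0$, $\ell_\theta$ is a positive mixture of functions $\{c_1+c_2(1+y)\}^{-d}$ with $c_1>0$ and $c_2\ge0$. If $|\arg w|\le2b$, then $|c_1+c_2w|\ge(c_1+c_2|w|)\cos b$. Together with (13), this gives $|g_\theta(v)|\le Cg_\theta(\mathrm{Re}\,v)$, uniformly in $\theta\in H$.

Each $\ell_\theta$ is bounded on $[-1,1]$, so (A1) holds. For (A2), note that $\int_0^\infty g_\theta(v)v^{\nu-1}dv=1$, and that $\ell_\theta(y)$ is bounded uniformly in $\theta\in H$ and $y\in[0,1]$.

*Step 4: Cauchy kernels are mixtures of null likelihood ratios.* We claim that for $z\notin\mathcal D$ and $\rho\in(0,1]$,
$$\frac1{y+\rho-z}=\int\ell_\theta(y)\,\Lambda_{z,\rho}(d\theta),\quad y\in[-1,1],\qquad\|\Lambda_{z,\rho}\|\le C\rho^{-d},\tag{16}$$
with complex measures $\Lambda_{z,\rho}$ on $H$ that depend measurably on $z$. We use that the product of independent $\chi_k$ and $\chi_{k+1}$ variables is Gamma$(k)$-distributed (Wilks 1932). This follows by comparing moments with the duplication formula.

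In Example 1, let $R'\sim\chi_{d+1}$ be independent of $R$. For $w>1$ we have $(1+y/w)^{-d}=\mathbb E\,e^{-RR'y/w}$. Conditioning on $s=R'/w$ and using (4) gives
$$(w+y)^{-d}=C\,w\int_0^\infty s^d\,e^{-s^2(w^2-1)/2}\,\ell_{-s}(y)\,ds.\tag{17}$$
By (15) and analytic continuation, this holds whenever $\mathrm{Re}\,w>0$ and $\mathrm{Re}(w^2)>1$.

Take $w=x-z$ with $x>0$. Since $|z|\le\sqrt2|\mathrm{Re}\,z|$, we have
$$\mathrm{Re}(w^2)-1\ge x^2+2x|\mathrm{Re}\,z|\ge x|w|,\qquad|w|\ge x.$$
So the mixing measure in (17) has total variation at most $C|w|(x|w|)^{-(d+1)/2}\le Cx^{-d}$. Now (16), even with the bound $C/\rho$, follows from
$$\frac1{y+\rho-z}=(d-1)\int_\rho^\infty(x-\rho)^{d-2}(y+x-z)^{-d}dx.$$

In Examples 2 and 3, $\ell_\theta(y)=k(\theta)\,\mathbb E\,e^{\theta y\Xi}$ with $k(\theta)\ge(1-|\theta|)^d$, where $\Xi\sim\mathrm{Gamma}(d)$ or $\Xi=R\tilde R$, respectively. There is an independent variable $L\in[0,1]$ such that $L\Xi$ is standard exponential. Indeed, multiplication by an independent Beta variable lowers the shape parameter of a Gamma variable, and $\chi_1\chi_2$ is standard exponential. With $w=\rho-z\ge1+\rho$,
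$$\frac1{w+y}=\frac1w\,\mathbb E\Big[\frac{\ell_{-L/w}(y)}{k(-L/w)}\Big].$$
The mixing measure has mass at most $(2/\rho)^d$.

*Step 5: (A3).* Let $f\in\mathcal F$, with $\hat f$ supported in $[-\sigma,\sigma]$ and $\sigma<2$. Put $M(v)=32\operatorname{sech}(v)/(1+\operatorname{sech}v)^5$. Since $f$ is even, the relation $F(y(v))=M(v)f(Kv)$ defines a holomorphic function $F$ on $\mathcal D$. By Step 1, it has continuous boundary values, and
$$|F(z)|\le Ce^{\sigma\pi K/2}(1+|z|)^{-2}.$$
Express $F(y+\rho)$ by Cauchy's formula over $\partial\mathcal D$, insert (16), and take real parts. This gives a signed measure $\Lambda_K$ with
$$F(y+\rho)=\int\ell_\theta(y)\,\Lambda_K(d\theta),\qquad\|\Lambda_K\|\le Ce^{\sigma\pi K/2}\rho^{-d}.$$
Choose $\rho=e^{-\beta'K}$ with $0<d\beta'<\pi-\sigma\pi/2$.

It remains to remove the shift. The points of $(-1,1+\rho]$ correspond to real $v$, or to imaginary $v$ with $K|v|\le CK\sqrt\rho\le C$. For these $v$, $f(Kv)$ is bounded and $|f'(Kv)|\le C\min(1,K|v|)$. As $dv/dW=-1/(W\tanh v)$, we get $|dF/dW|\le CK^2$. Hence $|F(y+\rho)-F(y)|\le CK^2\sqrt\rho$ on $[-1,1]$, and (A3) follows. ∎

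### A lemma for the lower bounds

**Lemma 2.** *Assume (A1) and (A3), and let $f\in\mathcal F$. There are probability measures $\Pi_K$ on $H$ such that, as $K\to\infty$,*
$$K^\nu\,\mathbb E_0[\psi(V)M(V)f(KV)]\to g_0(0)\int_0^\infty f(x)x^{\nu-1}dx,$$
*uniformly over all measurable $\psi\ge0$ with $\int|\mathbb E_\theta\psi(V)-1|\,\Pi_K(d\theta)\le2e^{-\pi K}$.*

*Proof.* For $\psi=1$, this is dominated convergence. Let $\Pi_K$ be the equal mixture of the point mass at $0$ and $|\Lambda_K|/\|\Lambda_K\|$, or only the former if $\Lambda_K=0$. Then $\mathbb E_0|\psi-1|\le6$, and (A3) gives
$$|\mathbb E_0[(\psi(V)-1)M(V)f(KV)]|\le6Ce^{-\beta K}+4e^{-\pi K}\|\Lambda_K\|=O(e^{-\beta K}).\qquad∎$$

We apply the lemma to two functions. Let $u$ be a real, radial, smooth function with compact support in the open unit ball $\mathbb B$ of $\mathbb R^\nu$, and put $\hat u(x)=\int e^{ixw_1}u(w)dw$. Both $\hat u(x)^2$ and $x^2\hat u(x)^2$ belong to $\mathcal F$. Plancherel's theorem gives
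$$\int_0^\infty\hat u^2x^{\nu-1}dx=\frac{(2\pi)^\nu}{\nu|\mathbb B|}\|u\|_2^2,\qquad\int_0^\infty x^2\hat u^2x^{\nu-1}dx=\frac{(2\pi)^\nu}{\nu|\mathbb B|}\|\nabla u\|_2^2.\tag{18}$$

### Proof of Theorem 2

Let $u$ have integral one and approximate $\mathbf 1_{\mathbb B}/|\mathbb B|$ in $L^2$. Then $f=\hat u^2$ is non-negative and $f(0)=1$. By (18), $\int_0^\infty fx^{\nu-1}dx$ can be made arbitrarily close to $(2\pi)^\nu/(\nu|\mathbb B|^2)=1/(\nu\gamma_\nu)$.

The function $\psi(v)=\mathbb P(p\le t\mid V=v)/t$ meets the condition of Lemma 2 for every $K\le K_\varepsilon$. By the continuity of $f$ and $M$ at zero, there are $z_0,K_0>0$, depending only on $\eta$ and the model, such that
$$\mathbb P_0(p\le t,\ V\le z_0/K)\le(1+\eta)\,t/A(K),\qquad K_0\le K\le K_\varepsilon.\tag{19}$$
Put $\varepsilon_\eta=e^{-\pi K_0}$.

First let $\mathbb Q=\mathbb P_0(\,\cdot\mid V\le v)$ with $v\in(0,\infty]$. Under $\mathbb Q$, $p^{LFC}$ is uniform on $[0,c]$, where $c=\mathbb P_0(V\le v)$. There are three cases.

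- If $v\le z_0/K_\varepsilon$, then (19) gives
$$\mathbb Q(p\le t)\le\min\Big\{1,\frac{(1+\eta)t}{A_\varepsilon c}\Big\}\le(1+\eta)\,\mathbb Q(A_\varepsilon p^{LFC}\le t).$$
- If $z_0/K_\varepsilon<v\le z_0/K_0$, apply (19) with $K=z_0/v$. Since $c\ge C^{-1}v^\nu$ in this range, $\mathbb Q(p\le t)\le C_\eta t$.
- If $v>z_0/K_0$, then $c$ is bounded away from zero, and validity gives $\mathbb Q(p\le t)\le t/c\le C_\eta t$.

Every distribution on $(0,1)$ with a concave cdf is a mixture of uniform distributions on intervals $[0,c]$. Since (7) is linear in $\mathbb Q$, it follows in general. For the last assertion, take $t=Ac$ with a sufficiently small $c$ in the first case. ∎

### Proof of Theorem 3

For a fixed $z>0$, define $K$ by $\pi K=\delta^2z^2/(2\kappa^2K^2)$. Since $\kappa^2=2/(3\sqrt3)$,
$$\pi K=\sqrt3\,(\pi z\delta/2)^{2/3}.$$
Let $\omega_0$ be the angle $\arccos Y$ at which $KV=z$. Then $\omega_0\sim z/(\kappa K)$, and so
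$$\tfrac12\delta^2\sin^2\omega_0\sim\pi K\qquad\text{as }\delta\to\infty.\tag{20}$$

*Upper bound.* Let $z<z_\nu$. Put $n_0=\min\{1/2,\inf_{x\ge z}N(x)\}$ and $h=n_0\mathbf 1_{(\alpha(z),\pi/2]}$. Then $\phi(v)=h(\alpha(Kv))/N(Kv)$ takes values in $[0,1]$ and vanishes for $Kv\le z$. With $\Delta=C_be^{-2bK}$ from Lemma 1, define $\lambda$ by $1-\lambda=(1-\Delta)\int h$.

Given the data, draw $p_j$ uniformly from $(\lambda,1)$ with probability $\phi(V_j)$, and uniformly from $(0,\lambda)$ otherwise. If $\theta_j\le0$, then (6) gives
$$1\le\frac{\mathbb P(p_j>\lambda)}{1-\lambda}\le\frac{1+\Delta}{1-\Delta}.$$
The cdf of $p_j$ is linear on either side of $\lambda$, so $p_j$ is valid.

If $\theta_j\ge\delta$, the ball of radius $\delta\sin\omega_0$ around $\theta_je_1$ lies in the cone of angle $\omega_0$ around $e_1$. By (20),
$$\mathbb P(p_j>\lambda)\le\mathbb P(KV_j>z)\le\mathbb P(\chi_d>\delta\sin\omega_0)=e^{-(1+o(1))\pi K}.$$
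Hence $B_m(\delta)\le Ce^{-2bK}$ for large $\delta$. Let $b\uparrow\pi/2$ and $z\uparrow z_\nu$.

*Lower bound.* Let $z>z_\nu$. The first Dirichlet eigenvalue of $\mathbb B$ is $z_\nu^2$, and its eigenfunction is radial. So $u$ can be chosen with $\|\nabla u\|_2<z\|u\|_2$. The function $f(x)=(z^2-x^2)\hat u(x)^2$ is non-positive for $x\ge z$, and $\int_0^\infty fx^{\nu-1}dx>0$ by (18).

Suppose that some $\lambda$ and valid $p_1,\dots,p_m$ have a maximal bias $B\le e^{-\pi K}$. Draw $\theta_1,\dots,\theta_m$ independently from the equal mixture of $\Pi_K$ and the point mass at $\delta$. In this model, put
$$\psi(v)=\frac1{m(1-\lambda)}\sum_{j=1}^m\mathbb P(p_j>\lambda\mid V_j=v).$$
Given $V_j$, the $p$-value $p_j$ is independent of $\theta_j$. Validity therefore gives $\mathbb E_\theta\psi(V)\ge1$ for $\theta\in H$. Averaging the bias over the parameters gives
$$\tfrac12\int(\mathbb E_\theta\psi(V)-1)\,\Pi_K(d\theta)+\tfrac12\mathbb E_\delta\psi(V)\le B.$$
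So Lemma 2 applies. Since $M(v)f(Kv)\le C\,\mathbf 1\{Kv\le z\}$, it yields
$$\mathbb E_0[\psi(V)\mathbf 1\{KV\le z\}]\ge C^{-1}K^{-\nu}.$$

The variable $R$ is stochastically larger than a standard normal variable, so (4) gives $\ell_\delta(y)\ge e^{-\delta^2(1-y^2)/2}$ for $y\ge0$. By (20),
$$2B\ge\mathbb E_\delta\psi(V)\ge C^{-1}K^{-\nu}e^{-\delta^2\sin^2(\omega_0)/2}=e^{-(1+o(1))\pi K}.$$
Thus $B_m(\delta)\ge e^{-(1+o(1))\pi K}$, uniformly in $m$. Let $z\downarrow z_\nu$.

*Convexly valid $p$-values.* Define $\psi$ as above, but as a function of $p^{LFC}$, and let $B$ be the maximal bias. As in the proof of Proposition 2, $\Psi(u)=\int_u^1(\psi-1)$ is non-negative. In particular, $\Psi(u)\ge u-\int_0^u\psi$. Taking all $\theta_j=-1/2$, and then all $\theta_j=\delta$, gives
$$B\ge\int\Psi\,df_{-1/2}\qquad\text{and}\qquad B\ge\int\psi f_\delta .$$
Put $u_0=\delta^{-\nu}$. Under $\theta=\delta$, $p^{LFC}/u_0$ converges in distribution to a multiple of $(\chi_\nu)^\nu$. Since $f_\delta$ is decreasing, it follows that $f_\delta(2u_0)\ge1/(Cu_0)$, and hence $\int_0^{2u_0}\psi\le CBu_0$.

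So either $B\ge1/(2C)$, or $\Psi\ge u_0/2$ on $[u_0,2u_0]$. In the latter case, (8) gives $B\ge C^{-1}u_0^{1+2/\nu}=C^{-1}\delta^{-\nu-2}$. ∎
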